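# Necessary and sufficient parameter conditions for an alternated inertial algorithm for variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the alternated inertial subgradient extragradient algorithm of Wang, Wu, Shehu and Huang in real Hilbert spaces. The operator is uniformly continuous on bounded sets and, on the feasible set, is either monotone, or pseudo-monotone and sequentially weakly continuous. The mapping $T$ is quasi-nonexpansive with $I-T$ demiclosed at zero, and a common solution exists. For arbitrary prescribed inertial parameters $\varpi_n\ge0$ and relaxation parameters $\kappa_n\in(0,1]$, we give three explicit conditions that hold if and only if the algorithm converges weakly to a common solution of every such problem. One of them alone characterizes boundedness. The relaxation parameters need not stay away from $0$ or $1$.

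**Keywords:** variational inequality; fixed point; alternated inertia; vanishing relaxation; weak convergence

**Mathematics Subject Classification:** 47H09, 47J20, 47J25, 65K15

## 1. Introduction

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A,T:H\to H$. The variational inequality problem (VIP) asks for $x^*\in D$ with $\langle Ax^*,y-x^*\rangle\ge0$ for every $y\in D$. We write $\Diamond$ for its solution set and seek a point of $\Delta=\Diamond\cap\operatorname{Fix}(T)$.

Korpelevich [1] treated monotone Lipschitz problems by the extragradient method
$$s_n=P_D(x_n-\tau Ax_n),\qquad x_{n+1}=P_D(x_n-\tau As_n).\tag{1.1}$$
Censor et al. [2] replaced the second projection by one onto a half-space. Vuong [3] proved weak convergence of (1.1) for pseudo-monotone, Lipschitz, sequentially weakly continuous operators. Nadezhkina and Takahashi [4] appended a Mann step to reach $\Delta$, and Thong and Hieu [5] added inertia and a line search.

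Mu and Peng [6] proposed using inertia at every other step. For an $\alpha$-averaged operator on $\mathbb R^N$, Iutzeler and Hendrickx [7] showed that inertial parameters up to $(1-\alpha)/\alpha$ are then allowed. Shehu and Iyiola [8] applied alternated inertia to the VIP. Wang et al. [9] combined these ideas in the scheme
$$\begin{cases}h_n=x_n\ \ (n\text{ even}),\qquad h_n=x_n+\varpi_n(x_n-x_{n-1})\ \ (n\text{ odd}),\\ s_n=P_D(h_n-\tau_nAh_n),\qquad e_n=P_{\mathscr H_n}(h_n-\tau_nAs_n),\\ x_{n+1}=(1-\kappa_n)e_n+\kappa_nTe_n.\end{cases}\tag{1.2}$$
Here $\mathscr H_n$ is a half-space, and $\tau_n$ comes from a line search with parameter $\mu\in(0,1)$. Their operator is pseudo-monotone, uniformly continuous and sequentially weakly continuous, and $T$ is quasi-nonexpansive with $I-T$ demiclosed at zero. Their Theorem 3.2 asserts weak convergence when
$$\varpi_n\equiv\varpi\in\Big(\frac{1-\mu}4,\frac{1-\mu}2\Big),\qquad 0<\kappa_n<\min\Big\{\frac{1-\mu-2\varpi}{2\varpi},\frac{1-\varpi}{1+\varpi}\Big\}.\tag{1.3}$$
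Step (3.17) of their proof also needs $\liminf\kappa_n>0$. Keeping the relaxation away from both endpoints is customary for quasi-nonexpansive mappings [10]. Divergent series conditions are known for the Mann iteration of a nonexpansive mapping [11] and for block-iterative methods in finite dimensions [12].

We determine all sequences $\varpi_n\ge0$ and $\kappa_n\in(0,1]$ for which (1.2) converges weakly to a point of $\Delta$ on every problem satisfying Assumption 3.1 below. That class contains the problems of [9]. Put
$$\omega_n=\frac{(1-\mu)(1-\kappa_n)}{1+\mu-2\mu\kappa_n},\qquad \delta_n=\begin{cases}\max\{\varpi_{n+1}-\omega_n,0\},&n\text{ even},\\0,&n\text{ odd},\end{cases}\qquad \Gamma_n=\frac{\delta_n^2}{\delta_n+\kappa_n(1-\kappa_n)^2},$$
with $\Gamma_n=0$ when $\delta_n=0$. The following conditions are together necessary and sufficient.

- **(C1)** $\sum_n\kappa_n=\infty$.
- **(C2)** $\sum_n\Gamma_n<\infty$.
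- **(C3)** There are $\varepsilon\in(0,1)$ and $L\in\mathbb N$ such that, for every large $n$ with $\kappa_n>1-\varepsilon$, some $m\in[n-L,n-1]$ satisfies $\kappa_m\ge\varepsilon$ and $\kappa_j\le1-\varepsilon$ for $m\le j<n$.

Condition (C3) is automatic when $\limsup\kappa_n<1$.

The number $\omega_n$ is the bound of [7] for the composition constant of Ogura and Yamada [13], with the extragradient step regarded as $\frac{1+\mu}2$-averaged. Our contribution is to determine exactly how far this bound can be exceeded and how $\kappa_n$ may approach $0$ and $1$. Under (C1)–(C3), neither Fejér monotonicity nor $\|Te_n-e_n\|\to0$ is available, so the usual proof does not apply.

Section 2 collects the tools. Section 3 proves sufficiency and then necessity, and Section 4 works out examples.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence.

**Definition 2.1.** A mapping $T$ with a fixed point is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\operatorname{Fix}(T)$. The mapping $I-T$ is *demiclosed at zero* if $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$ imply $Ty=y$.

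**Definition 2.2.** The operator $A$ is *monotone on $D$* if $\langle Ax-Ay,x-y\rangle\ge0$ for $x,y\in D$. It is *pseudo-monotone on $D$* if, for $x,y\in D$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

We use the following standard facts.

- $\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2$ for $t\in\mathbb R$.
- $\langle x-P_Dx,y-P_Dx\rangle\le0$ for $y\in D$.
- An operator that is uniformly continuous on bounded sets is bounded on them.
- If $A$ is continuous, $u\in D$ and $\langle Ay,y-u\rangle\ge0$ for all $y\in D$ near $u$, then $u\in\Diamond$. This is Minty's argument: let $y$ tend to $u$ along segments.
- If nonnegative sequences satisfy $\alpha_{n+1}\le(1+\epsilon_n)\alpha_n-\beta_n$ and $\sum\epsilon_n<\infty$, then $\alpha_n$ converges and $\sum\beta_n<\infty$.

**Lemma 2.1.** [14] *For $h,v\in H$ and $\tau>0$, the function $\|h-P_D(h-\tau v)\|$ is nondecreasing in $\tau$, and its quotient by $\tau$ is nonincreasing.*

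**Lemma 2.2.** (Kirszbraun–Valentine [15]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.3.** *Let $A$ be continuous and pseudo-monotone on $D$. If $u_k\in D$, $u_k\rightharpoonup u$ and $\{Au_k\}$ is bounded, then $\liminf_k\langle Au_k,u_k-u\rangle\ge0$.*

*Proof.* Otherwise $\langle Au_k,u-u_k\rangle\ge\eta>0$ along a subsequence. Along it, $\langle Au_k,y-u_k\rangle\ge0$ for all $y\in D$ close enough to $u$, and hence $\langle Ay,y-u_k\rangle\ge0$. Passing to the limit and using Minty's argument gives $u\in\Diamond$. Pseudo-monotonicity now yields $\langle Au_k,u_k-u\rangle\ge0$, a contradiction. □

## 3. Main results

We call a problem *admissible* if it satisfies the following assumption.

**Assumption 3.1.**

(a) *$A$ is uniformly continuous on bounded subsets of $H$ and pseudo-monotone on $D$. On $D$ it is also either sequentially weakly continuous or monotone.*

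(b) *$T$ is quasi-nonexpansive, $I-T$ is demiclosed at zero, and $\Delta\ne\emptyset$.*

---

**Algorithm 1** [9]

**Initialization:** Fix $\gamma>0$, $l,\mu\in(0,1)$, $\varpi_n\ge0$ and $\kappa_n\in(0,1]$. Choose $x_0,x_1\in H$. For $n\ge1$:

**Step 1.** Put $h_n=x_n$ for even $n$, and $h_n=x_n+\varpi_n(x_n-x_{n-1})$ for odd $n$.

**Step 2.** Put
$$s_n=P_D(h_n-\tau_nAh_n),\qquad e_n=P_{\mathscr H_n}(h_n-\tau_nAs_n),$$
$$\mathscr H_n=\{x:\langle h_n-\tau_nAh_n-s_n,x-s_n\rangle\le0\},$$
where $\tau_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which these points satisfy
$$\tau_n\langle As_n-Ah_n,s_n-e_n\rangle\le\mu\|s_n-h_n\|\|s_n-e_n\|.$$

**Step 3.** Put $x_{n+1}=(1-\kappa_n)e_n+\kappa_nTe_n$.

---

We omit the stopping test $s_n=h_n$ of [9], since it does not ensure $Th_n=h_n$. Note that $D\subset\mathscr H_n$.

Let $\theta_n=\varpi_{n+1}$ for even $n$ and $\theta_n=0$ for odd $n$. Write
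$$a=\frac{1+\mu}{1-\mu},\quad\lambda_n=1+\theta_n,\quad\nu_n=1-\kappa_n,\quad d_n=e_n-h_n,\quad r_n=Te_n-e_n.$$
Then $\omega_n=\nu_n/(a\nu_n+\kappa_n)\le\min\{\nu_n,1/a\}$ and $\delta_n=\max\{\theta_n-\omega_n,0\}$. As in [7], alternated inertia can be read as alternated relaxation:
$$h_{n+1}=h_n+\lambda_n(x_{n+1}-h_n)=h_n+\lambda_n(d_n+\kappa_nr_n).\tag{3.1}$$
In particular, $x_{n+1}$ lies on the segment $[h_n,h_{n+1}]$. Since $\Gamma_n\ge\delta_n^2/(1+\delta_n)$, condition (C2) implies that $\delta_n\to0$ and that $\{\lambda_n\}$ is bounded.

Through Theorem 3.1, the problem is assumed admissible.

**Lemma 3.1.** *The line search terminates, and*
$$(1-\mu)\|s_n-h_n\|\le\|d_n\|\le(1+\mu)\|s_n-h_n\|.\tag{3.2}$$
*For $p\in\Diamond$, put $\sigma_n(p)=\|h_n-p\|^2-\|e_n-p\|^2-\|d_n\|^2/a$ and $\xi_n=h_n-\tau_nAs_n-e_n$. Then*
$$\sigma_n(p)\ge2\langle\xi_n,e_n-p\rangle+2\tau_n\langle As_n,s_n-p\rangle+\frac1a\|d_n-(1+\mu)(s_n-h_n)\|^2,\tag{3.3}$$
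*and each term on the right is nonnegative.*

*Proof.* We drop the index $n$. Put $s(\tau)=P_D(h-\tau Ah)$ and $R(h)=\|h-s(\gamma)\|$. By Lemma 2.1 and the Cauchy–Schwarz inequality, a rejected $\tau$ satisfies
$$\frac{\mu R(h)}\gamma\le\frac{\mu\|s(\tau)-h\|}\tau<\|As(\tau)-Ah\|.\tag{3.4}$$
Suppose all trials are rejected. The right side is bounded, so $s(\tau)\to h$, and (3.4) then gives $R(h)=0$. But in that case $\gamma$ is accepted.

For the accepted $\tau$, let $X=s-h$, $Y=e-s$, $\alpha=\|X\|$ and $\beta=\|Y\|$. The inclusion $e\in\mathscr H$ and the line search give
$$\langle X+\tau As,Y\rangle=\langle X+\tau Ah,Y\rangle+\tau\langle As-Ah,Y\rangle\ge-\mu\alpha\beta.\tag{3.5}$$
Since $s\in\mathscr H$, we have $\langle\xi,Y\rangle\ge0$, that is, $\beta^2\le-\langle X+\tau As,Y\rangle$. Hence $\beta\le\mu\alpha$, which proves (3.2).

Next, expansion gives
$$\|h-p\|^2-\|e-p\|^2=2\langle\xi,e-p\rangle+2\tau\langle As,s-p\rangle+\alpha^2+\beta^2+2\langle X+\tau As,Y\rangle.$$
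The first term is nonnegative because $p\in\mathscr H$, and the second by pseudo-monotonicity. Finally, since $\alpha-\mu\beta\ge\mu\alpha-\beta\ge0$,
$$\begin{aligned}\alpha^2+\beta^2-2\mu\alpha\beta-\frac{\|X+Y\|^2}a&=\frac2{1+\mu}(\mu\alpha-\beta)(\alpha-\mu\beta)+\frac2a(\alpha\beta-\langle X,Y\rangle)\\&\ge\frac1a\big[(\mu\alpha-\beta)^2+2\mu(\alpha\beta-\langle X,Y\rangle)\big]=\frac1a\|Y-\mu X\|^2.\end{aligned}$$
Together with (3.5), this proves (3.3). □

**Lemma 3.2.** *Along any subsequence on which $\{h_n\}$ is bounded, $d_n\to0$ if and only if $R(h_n)\to0$. In that case all weak cluster points of the subsequence lie in $\Diamond$.*

*Proof.* Lemma 2.1 and (3.2) give $\|d_n\|\le2R(h_n)$. Conversely, let $d_n\to0$, so that $s_n-h_n\to0$. If $\tau_n=\gamma$, then $R(h_n)=\|s_n-h_n\|$. Otherwise $\tau_n/l$ was rejected, and by Lemma 2.1 its trial point lies within $\|s_n-h_n\|/l$ of $h_n$. Uniform continuity and (3.4) therefore give $R(h_n)\to0$.

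Suppose also that $h_n\rightharpoonup u$, and put $u_n=P_D(h_n-\gamma Ah_n)$. Then $u_n\rightharpoonup u\in D$ and $Au_n-Ah_n\to0$. For $y\in D$, the inequality $\gamma\langle Ah_n,y-u_n\rangle\ge\langle h_n-u_n,y-u_n\rangle$ gives
$$\liminf\langle Au_n,y-u_n\rangle\ge0.$$
In the weakly continuous case, Lemma 2.3 bounds the left side by $\langle Au,y-u\rangle$. In the monotone case, it is at most $\langle Ay,y-u\rangle$, and Minty's argument applies. Thus $u\in\Diamond$. □

The next lemma is purely algebraic and explains the form of $\Gamma_n$. The parameters $\theta,\lambda,\kappa,\nu,\omega,\delta,\Gamma$ are those of one fixed index.

**Lemma 3.3.** *Let $h,d,r,p\in H$ and $e=h+d$. Assume that*
$$\sigma:=\|h-p\|^2-\|e-p\|^2-\|d\|^2/a\ge0,\qquad\|e+r-p\|\le\|e-p\|.$$
*Put $h^+=h+\lambda(d+\kappa r)$ and $q=d-a\nu r$. Then*
$$\|h^+-p\|^2\le\|h-p\|^2-\lambda\Big[\sigma+\frac{\kappa\|q\|^2}{a(a\nu+\kappa)}+(\omega-\theta)\|d+\kappa r\|^2\Big],\tag{3.6}$$
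*with equality if $\|e+r-p\|=\|e-p\|$. Moreover, with $C_0=16a^2/\mu^2$,*
$$\mu(\|d\|^2+\nu\|r\|^2)\le\sigma+2\|q\|\|h-p\|,\tag{3.7}$$
$$\|h^+-p\|^2\le(1+C_0\lambda\Gamma)\|h-p\|^2-\frac\sigma2-\frac{\kappa\|q\|^2}{2a^2}.\tag{3.8}$$

*Proof.* Take $p=0$ and put $x=e+\kappa r$. Then
$$\|x\|^2\le\|e\|^2-\kappa\nu\|r\|^2,\qquad\|h^+\|^2=\lambda\|x\|^2-\theta\|h\|^2+\lambda\theta\|d+\kappa r\|^2,$$
and the first relation is an equality if $\|e+r\|=\|e\|$. Now (3.6) follows from the identity
$$\frac{\|d\|^2}a+\kappa\nu\|r\|^2=\omega\|d+\kappa r\|^2+\frac{\kappa\|q\|^2}{a(a\nu+\kappa)}.$$

The hypotheses also give $(1-1/a)\|d\|^2=\sigma+2\langle d,e\rangle$ and $\|r\|^2\le-2\langle r,e\rangle$. Add $a\nu$ times the second relation to the first. Since $1-1/a\ge\mu$, $a\ge\mu$ and $\|e\|\le\|h\|$, we obtain (3.7).

As $a\nu+\kappa\le a$ and $\lambda\ge1$, inequality (3.8) follows from (3.6) once we show
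$$\delta\|d+\kappa r\|^2\le\frac\sigma2+\frac{\kappa\|q\|^2}{2a^2}+C_0\Gamma\|h\|^2.$$
If $\delta\ge\mu\kappa\nu^2$, then $\delta\le2\Gamma/\mu$, and it suffices to use $\|d+\kappa r\|=\|x-h\|\le2\|h\|$. If $\delta<\mu\kappa\nu^2$, then $2\delta/(\mu\nu)\le2\kappa\nu\le1/2$. By (3.7) and Young's inequality,
$$\delta\|d+\kappa r\|^2\le\frac{2\delta}{\mu\nu}\big(\sigma+2\|q\|\|h\|\big)\le\frac\sigma2+\frac{\kappa\|q\|^2}{2a^2}+\frac{8a^2\delta^2}{\mu^2\kappa\nu^2}\|h\|^2.$$
In this case $\delta^2/(\kappa\nu^2)\le2\Gamma$, which completes the proof. □

**Lemma 3.4.** *Assume (C2), and let $p\in\Delta$. Then $\lim\|h_n-p\|$ exists, $\sigma_n(p)\to0$, and $d_n\to0$ along the odd indices. The sequences $\{x_n\},\{s_n\},\{d_n\},\{r_n\}$ are bounded, and*
$$\sum_n\kappa_n\big(\|d_n\|^2+\nu_n\|r_n\|^2\big)^2<\infty.\tag{3.9}$$

*Proof.* By Lemma 3.1, inequality (3.8) applies to (3.1). Hence $\|h_n-p\|$ converges, $\sum\sigma_n(p)<\infty$, and $\sum\kappa_n\|d_n-a\nu_nr_n\|^2<\infty$. Squaring (3.7) and multiplying by $\kappa_n$ gives (3.9). Boundedness follows from $\|Te_n-p\|\le\|e_n-p\|\le\|h_n-p\|$ and (3.2). For odd $n$ we have $h_{n+1}=x_{n+1}$, so
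$$\|d_n\|^2/a\le\|h_n-p\|^2-\|h_{n+1}-p\|^2\to0.\qquad\square$$

**Lemma 3.5.** *Assume (C2) and (C3). If $J\subset\mathbb N$ and $\sum_{n\in J}\kappa_n=\infty$, then $\{h_n\}_{n\in J}$ has a weak cluster point in $\Delta$.*

*Proof.* Call a subsequence *good* if $d_n\to0$ and $r_n\to0$ along it. By Lemma 3.2 and demiclosedness, its weak cluster points lie in $\Delta$. If $\limsup_{n\in J}\kappa_n<1$, then (3.9) provides a good subsequence in $J$.

Otherwise choose $n_k\in J$ with $\kappa_{n_k}\to1$. We may assume that $\kappa_{n_k-j}$ converges for each $j=1,\dots,L$, and that the index supplied by (C3) is $n_k-j_0$ for a fixed $j_0$. Let $j\ge1$ be the least integer with $\lim_k\kappa_{n_k-j}>0$. Then $j\le j_0$, so this limit is at most $1-\varepsilon$. By (3.9), the indices $n_k-j$ form a good subsequence. In particular, $h_{n_k-j+1}-h_{n_k-j}\to0$.

The function $R$ is uniformly continuous on bounded sets, so Lemma 3.2 gives $d_{n_k-j+1}\to0$. If $j>1$, then also $\kappa_{n_k-j+1}\to0$, and (3.1) gives $h_{n_k-j+2}-h_{n_k-j+1}\to0$. Repeating the argument, we reach $h_{n_k}-h_{n_k-j}\to0$. Hence the weak cluster points of $\{h_{n_k}\}$ lie in $\Delta$. □

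**Theorem 3.1.** *Under Assumption 3.1 and (C1)–(C3), the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $\Delta$.*

*Proof.* By (C1) and Lemma 3.5, $\{h_n\}$ has a weak cluster point $z\in\Delta$. It has no other in $\Delta$, by Opial's argument [16]. Indeed, for a second one $z'$, the continuous affine function $\|\cdot-z\|^2-\|\cdot-z'\|^2$ converges along $\{h_n\}$. It therefore has equal values at $z$ and $z'$, so $z=z'$.

*Claim 1: $z$ is the only weak cluster point in $\Diamond$.* We use a trapping argument, akin to the crossing arguments for diminishing stepsizes in [17]. Suppose that $p\in\Diamond\setminus\{z\}$ is a weak cluster point. Put
$$\rho=\|p-z\|^2,\qquad\varphi(x)=\|x-p\|^2-\|x-z\|^2,\qquad J=\{n:\varphi(h_n)\le0\}.$$
Since $\varphi$ is weakly continuous and $\varphi(z)=\rho>0$, the point $z$ is not a weak cluster point of $\{h_n\}_{n\in J}$. Lemma 3.5 gives $\sum_{n\in J}\kappa_n<\infty$.

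Apply (3.8) at $p$ with $r=0$. The resulting point $h_n+\lambda_nd_n$ differs from $h_{n+1}$ by $\lambda_n\kappa_nr_n$. Hence, for some constant $C$,
$$\|h_{n+1}-p\|^2\le\|h_n-p\|^2+C(\Gamma_n+\kappa_n).\tag{3.10}$$
Since $\varphi(p)=-\rho$, we can choose $N$ with
$$\varphi(h_N)<-\frac\rho2,\qquad C\sum_{n\in J,\,n\ge N}(\Gamma_n+\kappa_n)<\frac\rho4,\qquad\sup_{n\ge N}\big|\|h_n-z\|^2-\|h_N-z\|^2\big|<\frac\rho4.$$
If $N,\dots,n\in J$, summing (3.10) gives $\varphi(h_{n+1})<0$. So $J$ contains every $n\ge N$. This is impossible because $z$ is a weak cluster point, and Claim 1 follows.

By Claim 1 and Lemmas 3.2 and 3.4, $h_n\rightharpoonup z$ along the odd indices.

*Claim 2: $h_n\rightharpoonup z$ along the even indices.* Any subsequence of even indices has a further subsequence with
$$h_n\rightharpoonup\bar h,\quad s_n\rightharpoonup\bar s,\quad d_n\rightharpoonup\bar d,\quad\kappa_n\to\bar\kappa,\quad\lambda_n\to\bar\lambda\ge1.$$
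If $\bar\kappa>0$, then $d_n\to0$ by (3.9), so $\bar h\in\Diamond$ and $\bar h=z$.

Let $\bar\kappa=0$. Then (3.1) gives $z=\bar h+\bar\lambda\bar d$. Since $\sigma_n(z)\to0$, inequality (3.3) gives $\bar d=(1+\mu)(\bar s-\bar h)$. Hence
$$\bar s-z=-\Big(\bar\lambda-\frac1{1+\mu}\Big)\bar d.\tag{3.11}$$
Because $\bar s\in D\subset\mathscr H_n$, we have $\langle\xi_n,\bar s-e_n\rangle\le0$. Using $-d_n=\xi_n+\tau_nAs_n$ and (3.3), we get
$$-\langle d_n,\bar s-z\rangle\le\langle\xi_n,e_n-z\rangle+\tau_n\langle As_n,\bar s-z\rangle\le\frac{\sigma_n(z)}2-\tau_n\langle As_n,s_n-\bar s\rangle.$$
Lemma 2.3 and $0<\tau_n\le\gamma$ now give $\langle\bar d,\bar s-z\rangle\ge0$. By (3.11), $\bar d=0$, so $\bar h=z$.

Thus $h_n\rightharpoonup z$. As $x_{n+1}\in[h_n,h_{n+1}]$, also $x_n\rightharpoonup z$. □

We turn to necessity. Following an idea of Genel and Lindenstrauss [18], we prescribe an orbit first and then build the operator by extension.

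Let $H=D=\ell^2$, with orthonormal basis $f_0,f_1,\dots$. A *plan* consists of points $h_n,b_n$, finitely supported unit vectors $u_n$ and numbers $c_n>0$, with
$$s_n=h_n-c_nu_n,\qquad e_n=h_n-(1+\mu)c_nu_n,\qquad h_{n+1}=h_n+\lambda_n\big(e_n-h_n+\kappa_n(b_n-e_n)\big),\tag{3.12}$$
such that:

- **(P1)** $c_n\to0$, the $e_n$ are distinct, $b_n\ne e_n$, and $\|b_n\|\le\|e_n\|$.
- **(P2)** For each $n$, $\langle u_n,s_n\rangle>\sup\{\langle u_n,y\rangle:y=0\text{ or }y\in\{h_k,s_k\}\text{ with }k>n\}$.
- **(P3)** $e_n\rightharpoonup0$ along every subsequence on which $e_n$ is bounded and $b_n-e_n\to0$.

**Lemma 3.6.** *For every plan there is an admissible problem with $\Delta=\{0\}$ on which Algorithm 1, started at $x_0=x_1=h_1$, generates $\{h_n\}$. Its operator is pseudo-monotone, uniformly continuous and sequentially weakly continuous on all of $H$.*

*Proof.* Put $Te_n=b_n$, and $Tx=0$ elsewhere. By (P1), $T$ is quasi-nonexpansive and $\operatorname{Fix}(T)=\{0\}$. Let $v_k\rightharpoonup v$ and $v_k-Tv_k\to0$. If infinitely many $v_k$ lie outside $\{e_n\}$, those terms tend to $0$, so $v=0$. Otherwise $v_k=e_{n(k)}$ for large $k$, where $n(k)\to\infty$ because $b_n\ne e_n$. Then (P3) gives $v=0$. Thus $I-T$ is demiclosed at zero.

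List $h_1,s_1,h_2,s_2,\dots$ as $y_1,y_2,\dots$, and set $w_{2n-1}=c_nu_n/\gamma$ and $w_{2n}=(1+\mu)c_nu_n/\gamma$. By (P2), there are $\eta_j>0$ with
$$\langle w_j,y_j-y\rangle\ge\eta_j\quad\text{for }y\in\{0,y_{j+1},y_{j+2},\dots\}.\tag{3.13}$$
Let $K$ be the compact diagonal operator $Kf_k=2^{-k}f_k$, and put $y_j'=Ky_j$ and $w_j'=K^{-1}w_j$. Choose $\beta_j\in(0,1)$ successively, so small that $\beta_j\|w_j'\|^2<\eta_j$ and
$$\langle\beta_kw_k'-\beta_jw_j',y_k'-y_j'\rangle>\|\beta_kw_k'-\beta_jw_j'\|^2\qquad(k<j).$$
This is possible because, by (3.13), these finitely many strict inequalities hold at $\beta_j=0$.

Define $N0=0$ and $Ny_j'=\beta_jw_j'$. The inequalities just imposed make $2N-I$ nonexpansive. By Lemma 2.2, $N$ extends to a monotone, $1$-Lipschitz operator on $H$.

By (3.13), each $y_j'$ has positive distance from $\{0\}\cup\{y_k':k\ne j\}$. Choose $\rho_j>0$ smaller than both one third of that distance and $\beta_j\|w_j\|$. Put $\psi_j(y)=\max\{1-\|y-y_j'\|/\rho_j,0\}$ and
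$$G(y)=\Big[1+\sum_j(\beta_j^{-1}-1)\psi_j(y)\Big]KNy,\qquad A=G\circ K.$$
The maps $(\beta_j^{-1}-1)\psi_jKN$ are Lipschitz, have disjoint supports, and are bounded by $2\|w_j\|\to0$. Their series converges uniformly, so $G$ and $A$ are uniformly continuous. Compactness of $K$ makes $A$ sequentially weakly continuous. As a positive function times the monotone operator $KNK$, it is pseudo-monotone. Moreover, $A0=0$ and $Ay_j=w_j$.

At $h_n$, the trial $\tau=\gamma$ produces $s_n$, $\mathscr H_n=H$ and $e_n$. Both sides of the line search inequality equal $\mu^2c_n^2$, so the trial is accepted. Comparing (3.1) with (3.12) finishes the proof. □

Call a step of a plan *radial with parameter $t>0$* if $u_n=h_n/\|h_n\|$ and $c_n=t\|h_n\|$. Call it *idle* if also $b_n=(1-t)e_n$. For small $t$, an idle step produces positive multiples of $h_n$ with
$$\|h_n\|>\|s_n\|>\|e_n\|>\|h_{n+1}\|,\tag{3.14}$$
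and $h_{n+1}\to h_n$ as $t\to0$.

**Lemma 3.7.** *If (C2) fails, there is a plan with $\|h_n\|\to\infty$.*

*Proof.* Put $E_n=\operatorname{span}\{f_0,\dots,f_n\}$ and $h_1=2f_0$. The construction will keep $h_n\in E_{n-1}$ and $\|h_n\|\ge1$.

If $\delta_n=0$, take an idle step such that $c_n\le2^{-n}$, $\|h_{n+1}\|^2\ge\|h_n\|^2-2^{-n}$, and $e_n$ differs from its predecessors.

If $\delta_n>0$, we first design the step in the real plane $\mathbb C$, dropping the index from the parameters. Define $v>0$, $t$ and $\rho$ by
$$v^2=\frac{\delta}{4a^3(\delta+\kappa\nu^2)(1+\delta)\|h_n\|^3},\qquad t=\frac{\nu v}{1-\mu},\qquad\rho=1-\sqrt{1-v(v+2\mu t)}.$$
Then
$$t\le av<\tfrac12,\qquad0<\rho\le av^2,\qquad\lambda v^2\le\frac1{2a^3},\qquad a^3\kappa\nu^2v^2\le\frac\delta4.$$
Take $h=1-it$, $s=1$, $e=1+i\mu t$ and $b=e-\rho+iv$. Then $|b|=|e|$. In Lemma 3.3, with $p=0$ and $r=b-e$, we have
$$\sigma=0,\qquad q=a\nu\rho,\qquad d+\kappa r=-\kappa\rho+i(a\nu+\kappa)v.$$
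Equality in (3.6) gives
$$|h^+|^2-|h|^2\ge\lambda(\delta v^2-a^3\kappa\nu^2v^4)\ge\tfrac34\delta v^2.$$
Also $|h|^2-\langle h^+,h\rangle=\lambda(\kappa\rho+(a\nu+\kappa)vt)\in(0,1)$, and $\operatorname{Im}h^+\ge\mu t+\kappa v$. Therefore
$$|h^+|^2>\Big(1+\frac{\delta v^2}2\Big)|h|^2,\qquad0<\langle h^+,h\rangle<|h|^2,\qquad\operatorname{Im}h^+>0.\tag{3.15}$$

Now perturb the points to $h=1-i(t+2\eta)$, $s=1-i\eta$ and $e=h+(1+\mu)(s-h)$, keeping the ratio $b/e$ unchanged. For small $\eta\in(0,av)$, the strict inequalities (3.15) persist. With $u=-i$, we also have
$$\langle u,s\rangle>0>\langle u,h^+\rangle,\qquad0<\langle s,h\rangle\le|h|^2.$$
Transfer this step to $\operatorname{span}\{h_n,f_n\}$ by a real-linear similarity sending $h$ to $h_n$. Then $e_n\notin E_{n-1}$, so $e_n$ differs from its predecessors. Furthermore,
$$c_n\le2av\|h_n\|\le\|h_n\|^{-1/2},\qquad\|h_{n+1}\|^2\ge\|h_n\|^2+\frac{\Gamma_n}{8a^3(1+\delta_n)\|h_n\|}.\tag{3.16}$$

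The sequence $\|h_n\|^2-2^{1-n}$ is nondecreasing, so $\|h_n\|\ge1$ throughout. If it were bounded, (3.16) would give $\sum\Gamma_n/(1+\delta_n)<\infty$. A term of this series is at least $1/4$ when $\delta_n\ge1$. We would then have $\delta_n<1$ eventually, and (C2) would hold. Hence $\|h_n\|\to\infty$ and $c_n\to0$. This proves (P1) and makes (P3) vacuous.

For every $k$, both $s_k$ and $h_{k+1}$ belong to $[0,h_k]+\mathbb Rf_k$. By induction, for $k>n$ the orthogonal projections of $h_k$ and $s_k$ onto $E_n$ lie in $[0,h_{n+1}]$. Since $u_n\in E_n$ and $\langle u_n,s_n\rangle>\max\{0,\langle u_n,h_{n+1}\rangle\}$, property (P2) follows. □

**Lemma 3.8.** *If (C2) holds and (C3) fails, there is a plan for which $\{h_n\}$ is bounded and has no weak limit.*

*Proof.* Put $L_k=2^kL_0$ and $\varepsilon_k=L_k^{-2}$, where the integer $L_0$ is large in terms of $\mu$. Since (C3) fails for $(\varepsilon_k,L_k)$ and $\delta_n\to0$, we can choose successive disjoint windows $[m_k,n_k]$ with $1\le n_k-m_k\le L_k$ and
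$$\kappa_{n_k}>1-\varepsilon_k,\qquad\kappa_n<\varepsilon_k\ \ (m_k<n<n_k),\qquad\delta_n\le\varepsilon_k\ \ (m_k\le n\le n_k).$$
Here $m_k$ is the last index in $[n_k-L_k,n_k-1]$ with $\kappa_{m_k}\ge\varepsilon_k$, or $n_k-L_k$ if there is none. So each window is of one of two types:

- type I: $\kappa_{m_k}>1-\varepsilon_k$;
- type II: $\kappa_{m_k}<\varepsilon_k$ and $n_k-m_k=L_k$.

In the windows, $\lambda_n\le1+1/a+\varepsilon_k\le2$.

Start at $h_1=f_1$. The orbit will enter window $k$ on the ray of $f_k$, acquire an $f_0$-component, and leave on the ray of $f_{k+1}$. We use four kinds of steps.

*Outside the windows*, take idle steps with $t\le2^{-n}$ and $\|h_{n+1}\|\ge(1-2^{-n})\|h_n\|$.

*Jumps.* At $n=n_k$ let $f=f_{k+1}$, and at $n=m_k$ in type I let $f=f_0$. In both cases $f\perp h_n$. Take a radial step and determine $b_n$ from (3.12) by requiring $h_{n+1}=(1-3\varepsilon_k)\|h_n\|f$. With $g=\lambda_n\kappa_n\in[1-\varepsilon_k,2]$, we have
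$$b_n\to\frac{(g-1)h_n+h_{n+1}}g\quad\text{as }t\to0,\qquad|g-1|+1-3\varepsilon_k<g.$$
So a small $t\le\varepsilon_k$ gives $\|b_n\|<\|e_n\|$, $\|b_n-e_n\|>\|h_n\|/2$ and (3.14).

*Between the two jumps of type I*, take radial steps with $t=\varepsilon_k$ and $b_n=0$. They preserve the ray, satisfy (3.14), and give $\|h_{n+1}\|\ge(1-6\varepsilon_k)\|h_n\|$.

*Turns.* In type II, for $m_k\le n<n_k$, identify $\operatorname{span}\{f_k,f_0\}$ with $\mathbb C$ by $f_k=1$ and $f_0=i$. Put $t=1/(5L_k)$, $\zeta=it-5t^2$ and
$$s_n=(1+\zeta)h_n,\qquad e_n=(1+(1+\mu)\zeta)h_n,\qquad b_n=0.$$
Then
$$h_{n+1}=(1-\lambda_n\kappa_n)(1+\Lambda_n\zeta)h_n,\qquad\Lambda_n=\frac{(1+\mu)\lambda_n\nu_n}{1-\lambda_n\kappa_n}\in[1+\mu,4].$$
For small $t$ and $\Lambda\in[0,4]$, the modulus $|1+\Lambda\zeta|=1-O(t^2)$ decreases strictly in $\Lambda$, while $\arg(1+\Lambda\zeta)=\Lambda t+O(t^3)$ increases. Thus (3.14) holds, and each turn advances the argument by an amount in $[(1+\mu/2)t,5t]$. The total angle in the window lies in $[1/5,1]$.

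We now check that these steps form a plan. All of them satisfy (3.14), so the $e_n$ are distinct and (P1) holds. Window $k$ multiplies the norm by a positive factor $1-O(1/L_k)$, so $\inf_n\|h_n\|>0$. Consequently $\|b_n-e_n\|$ is bounded away from zero in the windows. Between windows $k-1$ and $k$ we have $e_n\in[0,f_k]$. This proves (P3).

For radial steps, (P2) follows from (3.14). For a turn, $u_n=-\zeta h_n/|\zeta h_n|$, and
$$\frac{|\zeta|}{|h_n|}\langle u_n,s_n\rangle=4t^2-25t^4>0.$$
After the window, all $h_j$ and $s_j$ project onto this plane as nonnegative multiples of $f_0$. Hence every later $y\in\{h_j,s_j\}$ projects to $\varrho\exp(i\psi)h_n$, with $0\le\varrho\le1$ and $(1+\mu/2)t\le\psi\le\pi/2$. Therefore
$$\frac{|\zeta|}{|h_n|}\langle u_n,y\rangle=\varrho(5t^2\cos\psi-t\sin\psi)\le\Big(4-\frac\mu2\Big)t^2+O(t^4),$$
which gives (P2) when $L_0$ is large.

Finally, $h_{n_k+1}\rightharpoonup0$, whereas $\langle h_{n_k},f_0\rangle\ge\sin(1/5)\inf_n\|h_n\|>0$. □

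**Theorem 3.2.** *Fix $\gamma>0$, $l,\mu\in(0,1)$ and sequences $\varpi_n\ge0$, $\kappa_n\in(0,1]$.*

(1) *The iterates of Algorithm 1 are bounded for every admissible problem and all starting points if and only if (C2) holds.*

(2) *They converge weakly to a point of $\Delta$ for every admissible problem and all starting points if and only if (C1), (C2) and (C3) hold.*

*Both equivalences remain true if only operators that are pseudo-monotone, uniformly continuous and sequentially weakly continuous on all of $H$ are considered.*

*Proof.* Sufficiency is Lemma 3.4 and Theorem 3.1.

If (C2) fails, Lemmas 3.6 and 3.7 give a problem with $\|x_{2n}\|=\|h_{2n}\|\to\infty$.

Suppose now that (C2) holds, so that $\lambda^*=\sup_n\lambda_n<\infty$. If (C3) fails, apply Lemmas 3.6 and 3.8. A weak limit of $\{x_n\}$ would also be one of $\{h_n\}$, so none exists.

If (C1) fails, take $H=D=\mathbb R$, $A=0$, $Tx=(1-\frac1{2\lambda^*})x$ and $x_0=x_1=1$. Then $\Delta=\{0\}$, but
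$$h_n=\prod_{j<n}\Big(1-\frac{\lambda_j\kappa_j}{2\lambda^*}\Big)$$
has a positive limit.

The operators in all three counterexamples have the additional properties stated. □

## 4. Examples

The following examples are exact consequences of Theorem 3.2; no computer experiments are reported. We call parameters *convergent* if they have the property in part (2).

**Example 4.1.** Condition (1.3) implies
$$\frac1\varpi>\frac{2(1+\kappa_n)}{1-\mu},\qquad\frac1\varpi>\frac{1+\kappa_n}{1-\kappa_n}.$$
Averaging with weights $1/(1+\kappa_n)$ and $\kappa_n/(1+\kappa_n)$ gives
$$\frac1\varpi>\frac2{1-\mu}+\frac{\kappa_n}{1-\kappa_n}>\frac1{\omega_n}.$$
So $\delta_n=0$, and also $\sup_n\kappa_n<1$. The conclusion of [9, Theorem 3.2] therefore holds for all its problems exactly when $\sum\kappa_n=\infty$.

**Example 4.2.** Constant parameters $\varpi\ge0$ and $\kappa\in(0,1]$ are convergent exactly when
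$$\kappa<1,\qquad\varpi\le\frac{(1-\mu)(1-\kappa)}{1+\mu-2\mu\kappa}.$$
For the values $\mu=0.5$ and $\kappa=0.2$ used in [9], the range $(1/8,5/24)$ from (1.3) becomes $[0,4/13]$. As $\mu,\kappa\to0$, the upper bound tends to $1$, compared with $1/2$ in (1.3).

**Example 4.3.** Let $\alpha,\beta>0$, and let $\varpi_{n+1}=\omega_n+n^{-\beta}$ for even $n$.

- If $\kappa_n=(n+1)^{-\alpha}$, the parameters are convergent exactly when $\alpha\le1$ and $\beta>(1+\alpha)/2$.
- If $\kappa_n=1/2$ for odd $n$ and $\kappa_n=1-n^{-\alpha}$ for even $n$, they are convergent exactly when $\beta>\min\{1,\alpha+1/2\}$.

Both families include convergent choices whose excess over $\omega_n$ is not summable.

**Example 4.4.** Let $\varpi_n=0$. The sequence $\kappa_n=n/(n+1)$ satisfies the classical condition $\sum\kappa_n(1-\kappa_n)=\infty$, but it violates (C3) and is not convergent. Order also matters: the periodic pattern $(1,\frac12,1,\frac12)$ is convergent, while $(1,1,\frac12,\frac12)$ is not.

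## 5. Conclusions

For prescribed $\varpi_n\ge0$ and $\kappa_n\in(0,1]$, conditions (C1)–(C3) characterize weak convergence of the algorithm of [9] to a common solution on all problems satisfying Assumption 3.1. The convergence theorem needs pseudo-monotonicity only on the feasible set and uniform continuity only on bounded sets.

Necessity concerns the whole class of problems. The counterexamples for (C2) and (C3) are infinite-dimensional and use a mapping $T$ that is not continuous. Weaker conditions may suffice for narrower classes, such as monotone operators paired with nonexpansive mappings.

## Use of AI tools declaration

This article was written by an AI system.
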